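# Converse Theorems for Optimal Consensus with Directed Communication Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents that add a projection term to a consensus term agree on a common point of their convex sets, if one exists, over every uniformly jointly strongly connected network. This paper asks which other terms would do the same. We consider memoryless protocols, shared by all agents, whose local term is continuous, vanishes on the agent's set, and points toward that set when it is a half-space. With linear coupling, such a protocol always succeeds if and only if an isolated agent approaches its set and the local term never increases the distance to a point of the set, measured in one fixed smooth strictly convex norm. Every such norm occurs in the plane, while in higher dimensions the norm must be Euclidean. We then let the coupling vary too, assuming that it is diffusive to first order and that the protocol is smooth and nondegenerate. In every dimension at least two, success on all bounded solutions then forces the structure of distributed mirror descent, and we obtain an exact characterization. Neither converse presupposes a norm or a Lyapunov function.**

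***Index Terms*— Multi-agent systems, optimal consensus, converse Lyapunov theorem, mirror descent, directed graph**

## I. INTRODUCTION

A basic task in distributed optimization is to agree on a point in the intersection of convex sets, each known to one agent. A discrete-time solution was given in [3]. In continuous time, Shi, Johansson and Hong [1], [2] proved that a consensus term plus a projection term solves the problem on every uniformly jointly strongly connected directed network. They remark in [1] that a term resembling their projection term is "inevitable", but do not formulate this as a theorem.

Many variants are now known to converge. Gradient terms were studied in [4], which also derives necessary conditions on the cost functions. Approximate projections were allowed in [5] under an integrability condition on the angle error, and paracontractions were treated in [6]. Averaging in the dual variables of a convex potential appears in [7], [8], [9]. These works choose a geometry first and then prove convergence in it.

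The closest converse results also start from a given geometry. Phelps [10] showed that, in dimension at least three, only inner product norms make all nearest-point maps onto convex sets nonexpansive. The plane is exceptional, because its nearest-point maps are nonexpansive in a second norm, the antinorm [11], [12]. Alvarez, Bolte and Brahic [13, Theorem 3.1] proved that a Riemannian metric is Hessian exactly when all the fields $x\mapsto x-z$ are gradients. Such results determine when a particular Lyapunov argument is available. They leave open whether a protocol could converge for some other reason.

This paper derives the geometry from convergence alone. With linear coupling, and under a continuity and sign assumption on the local term, we show that a protocol that always succeeds determines a norm. This norm is Euclidean in dimension at least three. For smooth nondegenerate protocols whose coupling is diffusive to first order, we show that one convex potential must govern both terms. The method is to turn closed polygons into equilibria of directed rings. The principle that absence of cycles implies integrability is borrowed from thermodynamics [14] and revealed preference theory [15].

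Section II formulates the problem. Section III states the main results, proves sufficiency and introduces the ring construction. Sections IV and V prove necessity for linear and nonlinear coupling, and Section VI concludes.

## II. PROBLEM FORMULATION

Agents $1,\dots,N$ have states $x_i\in R^m$, where $m\ge2$ throughout. Agent $i$ knows a closed convex set $S_i$, the set of minimizers of its cost. We always require $S_0=\bigcap_iS_i\neq\emptyset$, so that $S_0$ is the set of minimizers of the total cost.

The letter $S$ denotes a nonempty closed convex set. We write $|\cdot|$ for the standard norm, $\mathbb S$ for its unit sphere, $|x|_S$ for the distance to $S$, and $P_S$ for the projector. Recall that

$$\langle P_S(x)-x,\,z-x\rangle\ge |x|_S^2,\qquad z\in S. \tag{1}$$

A norm is *regular* if it is $C^1$ away from the origin and its unit sphere contains no segment. It is *Euclidean* if it comes from an inner product.

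### A. Communication Network Model

We use the model of [1]. The digraph $\mathcal G_{\sigma(t)}$ is piecewise constant, with a dwell time $\tau_D>0$. The set $N_i(\sigma(t))$ consists of the agents with an arc entering $i$. The network is *uniformly jointly strongly connected* (UJSC) if, for some $T>0$, the union of the graphs over every interval $[t,t+T)$ is strongly connected. Weights $a_{ij}(x,t)$ are *admissible* if they are continuous and lie between two positive constants.

### B. Distributed Control Law

A *protocol* consists of a continuous *coupling* $c:R^m\times R^m\to R^m$ and a *local law*, which assigns a vector field $g_S$ on $R^m$ to every $S$. The closed loop is

$$\dot x_i=\sum_{j\in N_i(\sigma(t))}a_{ij}(x,t)\,c(x_i,x_j)+g_{S_i}(x_i). \tag{2}$$

The protocol of [1] has $c(x,y)=y-x$ and $g_S(x)=P_S(x)-x$.

Define

$$H(x,e)=\{y:\langle e,y-x\rangle\ge|e|^2\},\qquad \phi(x,e)=g_{H(x,e)}(x). \tag{3}$$

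For $e\ne0$, $H(x,e)$ is the half-space whose nearest point to $x$ is $x+e$. Also $H(x,0)=R^m$.

**Assumption 1.** Each $g_S$ is continuous and vanishes on $S$. For each $x$, the map $\phi(x,\cdot)$ is continuous on $R^m\setminus\{0\}$ and satisfies $\langle\phi(x,e),e\rangle>0$ there.

The last inequality says that an agent outside a half-space moves toward it. Assumption 1 is in force throughout. The next assumption is used only where stated.

**Assumption 2.** (i) The coupling is $C^1$, with $c(x,x)=0$ and $D_yc(x,x)=\beta(x)I$ for a scalar $\beta(x)>0$.

(ii) Each $\phi(x,\cdot)$ is $C^1$ near $0$. The matrix $A(x)=D_e\phi(x,0)$ is $C^\infty$ in $x$, and $\langle A(x)e,e\rangle>0$ for $e\neq0$.

The linear coupling satisfies (i). The matrix $A(x)$ need not be symmetric.

*Definition 2.1:* A protocol is *universal* if, for all $N\ge1$, all sets with $S_0\ne\emptyset$, all UJSC networks and all admissible weights, every bounded solution of (2) on $[0,\infty)$ reaches optimal consensus:

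$$|x_i(t)|_{S_0}\to0,\qquad x_i(t)-x_j(t)\to0\qquad\text{for all } i,j. \tag{4}$$

The case $N=1$ gives one necessary condition:

**(L)** For every $S$, every bounded solution of $\dot x=g_S(x)$ satisfies $|x(t)|_S\to0$.

*Remark 2.1:* A local law may use the whole set $S$. We call it *error-based* if it uses only the position and the vector observed in [1], that is, if $g_S(x)=\phi(x,P_S(x)-x)$.

## III. MAIN RESULTS

The first theorem keeps the coupling of [1] and needs no differentiability.

**Theorem 3.1:** Let $c(x,y)=y-x$ and let Assumption 1 hold. The protocol is universal if and only if (L) holds and there is a regular norm such that

$$\langle\nabla_x\|x-z\|^2,\,g_S(x)\rangle\le0\qquad\text{for all } S,\ z\in S,\ x\in R^m. \tag{5}$$

In that case every solution is bounded, the agents converge to a common point of $S_0$, and the norm is unique up to a factor. If $m\ge3$, the norm is Euclidean. If $m=2$, every regular norm occurs.

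The second theorem lets both terms vary.

**Theorem 3.2:** Let Assumptions 1 and 2 hold. The protocol is universal if and only if (L) holds and there are $h\in C^\infty(R^m)$ with $\nabla^2h$ positive definite and a continuous function $\mu>0$ such that

$$\nabla^2h(x)\,c(x,y)=\mu(x,y)\,(\nabla h(y)-\nabla h(x)), \tag{6}$$

$$\langle\nabla^2h(x)\,g_S(x),\,z-x\rangle\ge0 \tag{7}$$

for all $x,y,S$ and $z\in S$. In that case the agents converge to a common point of $S_0$ along every bounded solution. If $\nabla h$ is onto $R^m$, every solution is bounded.

For error-based laws the conditions become explicit.

**Corollary 3.1:** Let the local law be error-based and satisfy Assumption 1. Below, $e\neq0$ and $\lambda$ denotes a positive scalar function.

(i) With linear coupling and $m\ge3$, the protocol is universal if and only if $\phi(x,e)=\lambda(x,e)Me$ for a constant symmetric positive definite matrix $M$.

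(ii) With linear coupling and $m=2$, it is universal if and only if $\phi(x,e)=\lambda(x,e)\nabla\rho(e)$ for a regular norm $\rho$.

(iii) Under Assumption 2, it is universal if and only if (6) holds and $\phi(x,e)=\lambda(x,e)\nabla^2h(x)^{-1}e$, for some $h,\mu$ as in Theorem 3.2.

In case (iii), the closed loop is the distributed mirror descent flow

$$\frac{d}{dt}\nabla h(x_i)=\sum_{j\in N_i(\sigma(t))}a_{ij}\,\mu\,(\nabla h(x_j)-\nabla h(x_i))+\lambda\,(P_{S_i}(x_i)-x_i). \tag{8}$$

*Remark 3.1:* Consider linear coupling, and let $\phi$ cube each coordinate of $e$. This law is universal in the plane, with $\rho$ the $\ell_4$ norm, but it fails in $R^3$. To see the failure directly, let $v_1,v_2,v_3$ be the permutations of $(2,-1,-1)$ and let $e_k$ be the coordinatewise cube root of $v_k$. Put $x_k=v_k/3$ and $S_k=H(x_k,e_k)$. This is an equilibrium on the complete graph with unit weights, although all three sets contain $-t(1,1,1)$ for large $t$.

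Applying $\tanh$ to each coordinate of $e$ fails for every $m\ge2$, because the direction of $\phi$ then depends on $|e|$.

*Remark 3.2:* Suppose the projection term of [1] is kept, and the coupling satisfies Assumption 2(i). By (iii), universality forces $\nabla^2h(x)$ to be a scalar matrix. Each $\partial_kh$ then depends only on the $k$th coordinate, so the scalar is constant. Hence $c(x,y)=\mu(x,y)(y-x)$, and scalar state-dependent weights are the only freedom in the coupling.

We prove sufficiency for both theorems at once. A *Lyapunov structure* for $c$ has two parts. The first is a $C^1$ diffeomorphism $\Phi$ of $R^m$ onto an open convex set such that

$$D\Phi(x)c(x,y)=\mu(x,y)(\Phi(y)-\Phi(x)) \tag{9}$$

with $\mu>0$ continuous. The second is a family $V_z=W_z\circ\Phi$, $z\in R^m$, where $W_z\ge0$ is $C^1$ and strictly convex and $V_z(z)=0$. Thus $V_z$ vanishes only at $z$. We use two examples.

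- For linear coupling and a regular norm, take $\Phi(x)=x$ and $V_z(x)=\|x-z\|^2$.
- Under (6), take $\Phi=\nabla h$ and $V_z(x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. For any smooth $h$ on $R^m$ with positive definite Hessian, $\nabla h$ is a diffeomorphism onto the interior of the domain of the conjugate $h^*$, with inverse $\nabla h^*$ [16, Theorem 26.5]. Here $W_z(p)=h^*(p)-\langle p,z\rangle+h(z)$ and $\nabla V_z(x)=\nabla^2h(x)(x-z)$.

In these examples, (5) and (7) both read

$$\langle\nabla V_z(x),g_S(x)\rangle\le0\qquad\text{for all } S,\ z\in S,\ x\in R^m. \tag{10}$$

If (10) is strict whenever $x\notin S$, then (L) follows from Barbalat's lemma applied to $V_z$.

The next result extends the convergence theorem of [1] by a standard dissipation argument.

**Proposition 3.1:** Suppose that $c$ has a Lyapunov structure and that (10) and (L) hold. Then $\max_iV_z(x_i(t))$ is nonincreasing for each $z\in S_0$. On a UJSC network with admissible weights, the agents converge to a common point of $S_0$ along every bounded solution.

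*Proof:* Fix $z\in S_0$ and put $p_i=\Phi(x_i)$ and $v_i=V_z(x_i)$. Let $b_{ij}(t)=a_{ij}\mu(x_i,x_j)$ on active arcs and $b_{ij}=0$ otherwise. The function

$$\Delta(p,q)=W_z(q)-W_z(p)-\langle\nabla W_z(p),q-p\rangle$$

is continuous, and positive for $p\ne q$. By (9) and (10),

$$\dot v_i\le\sum_jb_{ij}(v_j-v_i)-w_i,\qquad w_i=\sum_jb_{ij}\Delta(p_i,p_j). \tag{11}$$

The transition matrix $\Psi(t,s)$ of the linear part is stochastic, which proves the first assertion.

Now let the solution be bounded. It is then Lipschitz in time, and the active $b_{ij}$ lie in some interval $[b_*,b^*]$ with $b_*>0$. With $\kappa=Nb^*$,

$$\Psi_{ii}(t,s)\ge \exp(-\kappa(t-s)),\qquad \Psi_{ij}(t,s)\ge \exp(-\kappa(t-s))\int_s^tb_{ij}.$$

In every interval of length $T_1=T+2\tau_D$, the arcs active for at least $\tau_D$ form a strongly connected graph. Multiplying $N-1$ consecutive transition matrices shows that all entries of $\Psi(t,s)$ exceed some $\delta>0$ when $t-s=(N-1)T_1$. By stochasticity the same holds for larger $t-s$. Since

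$$0\le v(t)\le\Psi(t,0)v(0)-\int_0^t\Psi(t,s)w(s)\,ds,$$

every $w_i$ is integrable. The Lipschitz bound and the dwell time then give

$$\max\{|x_i(t)-x_j(t)|:\ (j,i)\text{ is active at } t\}\to0, \tag{12}$$

where an empty maximum is zero. So the coupling terms in (2) tend to zero.

Let $\Lambda$ be the compact limit set of the solution. If $t_k\to\infty$ and $x(t_k)\to y$, the Arzelà–Ascoli theorem gives a subsequence of $x(t_k+\cdot)$ converging locally uniformly. The limit lies in $\Lambda$ and solves the decoupled system $\dot y_i=g_{S_i}(y_i)$. By (L), $\Lambda$ therefore contains a point $y$ with $y_i\in S_i$ for all $i$.

Repeat the argument with this $y$. The limiting solution is constant, by (10) with $z=y_i$. Hence $x(t_k+\cdot)\to y$ uniformly on $[0,T]$ along a subsequence. By (12) and UJSC, all the $y_i$ equal one point $z_*\in S_0$. The nonincreasing function $\max_iV_{z_*}(x_i(t))$ thus tends to zero, and $x_i(t)\to z_*$. □

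We turn to the tools for necessity. Write $x\to_zy$ if $x\neq y$ and

$$a\,c(x,y)+g_S(x)=0\quad\text{for some } a>0\text{ and some } S\ni z.$$

In words, an agent whose set contains $z$ can rest at $x$ while listening to an agent at $y$.

Let $\Pi$ be an affine subspace containing $z$. A continuous vector field $\omega$ on $\Pi\setminus\{z\}$ is a *test field* for $z$ if $\langle\omega(x),c(x,y)\rangle>0$ implies $x\to_zy$ for all $x,y\in\Pi\setminus\{z\}$. A $C^1$ curve $\xi:[0,1]\to\Pi\setminus\{z\}$ is *ascending* if $\langle\omega(\xi),\xi'\rangle>0$ everywhere.

**Lemma 3.1:** Let the protocol be universal and satisfy Assumption 2(i). Then $\to_z$ has no cycle. An ascending curve from $y$ to $x$ yields a chain $y\to_z\cdots\to_zx$. In particular, no ascending curve is closed.

*Proof:* Given a cycle $x_1\to_z\cdots\to_zx_N\to_zx_1$, let agent $k$ listen only to agent $k+1$ modulo $N$, with the weight and set of the corresponding link. The graph is strongly connected and all the sets contain $z$. The constant solution $(x_1,\dots,x_N)$ violates (4).

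For an ascending curve,

$$c(\xi(t),\xi(t+\delta))=\delta\beta(\xi(t))\xi'(t)+o(\delta)$$

uniformly in $t$. So the points $\xi(k/n)$ form a chain for large $n$. □

**Lemma 3.2:** Under the hypotheses of Lemma 3.1, suppose that $c$ has a Lyapunov structure and that each $\nabla V_z$ is a test field for $z$ with $\Pi=R^m$. Then (10) holds.

*Proof:* Suppose that $z\in S$ and $\langle\nabla V_z(x),g_S(x)\rangle>0$. For small $t>0$, define $y$ by

$$\Phi(y)=\Phi(x)-tD\Phi(x)g_S(x).$$

Then $V_z(y)<V_z(x)$. By (9), $c(x,y)=-t\mu\,g_S(x)$, so $x\to_zy$.

Since $\nabla V_z(x)\ne0$, a neighborhood of $x$ avoiding $z$ has a $C^1$ chart onto a ball, with $V_z$ as first coordinate. For small $t$, the segment from $y$ to $x$ in this chart is ascending. Together with $x\to_z y$, it gives a cycle, contrary to Lemma 3.1. □

## IV. LINEAR COUPLING

In the next three lemmas, $c(x,y)=y-x$ and the protocol is universal. We begin with networks of two agents.

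**Lemma 4.1:** For each $x$ there is an odd homeomorphism $\gamma_x$ of $\mathbb S$ such that $\phi(x,sn)$ is a positive multiple of $\gamma_x(n)$ for all $s>0$ and $n\in\mathbb S$. Its inverse $\nu_x$, extended to $v\ne0$ by $\nu_x(v)=\nu_x(v/|v|)$, satisfies

$$\langle\nu_x(v),v\rangle>0,\qquad \nu_{x+tv}(v)=\nu_x(v)\quad(t\in R). \tag{13}$$

Moreover, for $x\neq y$,

$$\langle\nu_x(y-x),\,x-z\rangle>0\quad\Longrightarrow\quad x\to_zy. \tag{14}$$

*Proof:* The map $\gamma_{x,s}(n)=\phi(x,sn)/|\phi(x,sn)|$ is continuous and satisfies $\langle\gamma_{x,s}(n),n\rangle>0$. It is therefore homotopic to the identity of $\mathbb S$, and hence onto.

Let $y=x-tv$ with $t>0$ and $v\in\mathbb S$. Suppose that $\gamma_{x,s}(n)=v$ and $\gamma_{y,s'}(n')=-v$. If $n'\ne-n$, the half-spaces $H(x,sn)$ and $H(y,s'n')$ share a point $z$, and $x\to_zy\to_zx$. Lemma 3.1 thus gives $n'=-n$.

By surjectivity such an $n'$ exists. Holding it fixed shows that $n$ is unique and independent of $s$. So $\gamma_{x,s}=\gamma_x$ is a homeomorphism, and

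$$\nu_x(v)=-\nu_{x-tv}(-v)\qquad(t>0).$$

Comparing two points of a line with a third point behind both gives the identity in (13). Applying that identity to $-v$ shows that $\nu_x$ is odd. The inequality in (13) comes from Assumption 1.

For (14), take $e=-s\nu_x(y-x)$. Then $\phi(x,e)$ is a positive multiple of $x-y$, and $z\in H(x,e)$ for small $s>0$. □

Complete graphs give more information when $m\ge3$.

**Lemma 4.2:** If $m\geq3$, then for each $x$ there is a matrix $G(x)$ such that $\nu_x(v)=G(x)v/|G(x)v|$ and $\langle G(x)v,v\rangle>0$ for $v\ne0$.

*Proof:* Let $U=\{n\in\mathbb S:\langle n,w\rangle>0\}$ with $w\ne0$. We claim that $\gamma_x(U)$ lies in a closed hemisphere.

Otherwise there are $n_1,\dots,n_N\in U$ such that $0$ is interior to the convex hull of the vectors $v_k=\gamma_x(n_k)$. The sets $S_k=H(x,n_k)$ all contain $x+tw$ for large $t$, and $g_{S_k}(x)=b_kv_k$ with $b_k>0$. Put $x_k=x+\varepsilon v_k$. For small $\varepsilon>0$, continuity places $v_k-g_{S_k}(x_k)/b_k$ in the interior of that hull. Thus

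$$v_k-g_{S_k}(x_k)/b_k=\sum_j\lambda_{kj}v_j,\qquad\lambda_{kj}>0,\quad\sum_j\lambda_{kj}=1.$$

With weights $a_{kj}=b_k\lambda_{kj}/\varepsilon$, the points $x_k$ form an equilibrium on the complete graph. They are not all equal, so this contradicts universality and proves the claim.

Since $\gamma_x$ is a homeomorphism, it maps $U$ into an open hemisphere $U'$. By oddness it maps $-U$ into $-U'$. By continuity and surjectivity it maps the boundary of $U$ onto that of $U'$. Taking intersections, the image of a great circle is a great subsphere. Being homeomorphic to a circle, this image is a great circle.

The fundamental theorem of projective geometry [17] states that a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible linear map. Hence $\nu_x(v)=\pm Gv/|Gv|$. The sign is constant by continuity and can be absorbed into $G$. Positivity follows from (13). □

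Long rings now produce the norm.

**Lemma 4.3:** Let $E$ be a two-dimensional subspace and let $\Pi=z+E$. For $x\in\Pi$ and $v\in E\setminus\{0\}$, let $\nu_x^E(v)$ be the normalized orthogonal projection of $\nu_x(v)$ onto $E$. Then $\nu^E_x$ does not depend on $x\in\Pi$. Moreover, there is a regular norm on $E$ such that

$$\operatorname{sgn}\langle\nu_x(v),w\rangle=\operatorname{sgn}\langle v,\nabla\|w\|\rangle \tag{15}$$

for all $x\in\Pi$ and $v,w\in E\setminus\{0\}$.

*Proof:* Each $\nu_x^E$ is an odd homeomorphism of the unit circle of $E$. This follows from Lemma 4.1 if $m=2$, and from Lemma 4.2 if $m\ge3$. It preserves orientation, because $\langle\nu_x^E(v),v\rangle>0$.

Fix a unit vector $n\in E$ and let $v(x)$ be the unit vector with $\nu_x^E(v(x))=n$. By (13), the function $v(\cdot)$ is constant on the line through $x$ with direction $v(x)$. Nonparallel lines in $\Pi$ meet, so $v(y)=\pm v(x)$ for all $x,y\in\Pi$. The inequality $\langle v(\cdot),n\rangle>0$ fixes the sign. Thus $\nu_x^E$ is independent of $x$. Denote its inverse by $\gamma$.

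Identify $\Pi$ with $R^2$ so that $z=0$, and let $J$ be the rotation by $\pi/2$. Put

$$\omega(w)=J^{-1}\gamma(Jw/|w|),$$

so that $\langle\omega(w),w\rangle>0$. For a unit vector $w$, the map $\gamma$ takes the counterclockwise arc from $-Jw$ to $Jw$ onto the counterclockwise arc from $-J\omega(w)$ to $J\omega(w)$. Therefore $\langle\nu_x(v),w\rangle$ and $\langle v,\omega(w)\rangle$ have the same sign. By (14), $\omega$ is a test field.

Let $u=u(\theta)=(\cos\theta,\sin\theta)$ and

$$k(\theta)=-\frac{\langle\omega(u),Ju\rangle}{\langle\omega(u),u\rangle}.$$

This function is continuous and $\pi$-periodic. Let $\bar k$ be its mean and put $r(\theta)=\exp\int_0^\theta(k-\bar k)$. The closed curve $\xi=ru$ satisfies

$$\langle\omega(\xi),\xi'\rangle=-\bar k\,r\,\langle\omega(u),u\rangle.$$

Neither $\xi$ nor its reverse can be ascending, so $\bar k=0$.

Define $\|su(\theta)\|=s/r(\theta)$ for $s\ge0$. This function is even, positively homogeneous and $C^1$ off the origin. Its unit curve is $\xi$, and its gradient is a positive multiple of $\omega$. This gives (15).

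It remains to check convexity. For a unit vector $n$, any maximizer $w$ of $\langle n,\cdot\rangle$ on $\xi$ has $\omega(w)=\pm n$. The sign is positive because $\langle n,w\rangle>0$. As $\omega$ is injective on $\xi$, each point $w$ of $\xi$ is the unique maximizer of $\langle\omega(w),\cdot\rangle$. So $\xi$ bounds a strictly convex body, and $\|\cdot\|$ is a regular norm. □

*Proof of Theorem 3.1:* Sufficiency, boundedness and convergence follow from Proposition 3.1. Conversely, let the protocol be universal, so that (L) holds. We first find a norm on $R^m$ for which (15) holds for all $x$ and all nonzero $v,w$. For $m=2$, this is Lemma 4.3.

Let $m\ge3$, and fix $x$ and a two-dimensional subspace $E$. Apply Lemma 4.3 to $x+E$. By (15), the form $\langle G(x)\,dw,w\rangle$ vanishes along the unit curve of the resulting norm. In an orthonormal basis of $E$, Green's theorem evaluates its integral as $G_{12}-G_{21}$ times the enclosed area. Since $E$ is arbitrary, $G(x)$ is symmetric.

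Next let $v=y-x\ne0$ and $E\ni v$. Since $\nu_x^E=\nu_y^E$, the quadratic forms of $G(x)$ and $G(y)$ are proportional on $E$. The ratio is $\langle G(x)v,v\rangle/\langle G(y)v,v\rangle$, which does not depend on $E$. So all the matrices $G(x)$ are positive multiples of one symmetric positive definite $Q$. Thus (15) holds with $\|w\|^2=\langle Qw,w\rangle$.

In both cases, (14) and (15) make $\nabla_x\|x-z\|^2$ a test field for every $z$. Lemma 3.2 gives (5).

For uniqueness, let another regular norm $\|\cdot\|'$ satisfy (5). If $\langle v,\nabla\|w\|\rangle>0$, then $w\to_0w+v$. So $-v$ is a positive multiple of $g_S(w)$ for some $S\ni0$, and $\langle v,\nabla\|w\|'\rangle\ge0$. The two gradients are therefore parallel everywhere. Hence $\|\cdot\|'$ is constant on the connected unit sphere of $\|\cdot\|$.

Finally, take any regular norm on $R^2$ and put $\rho(e)=\|J^{-1}e\|$. The normalized gradient of $\|\cdot\|$ is an odd orientation-preserving homeomorphism of the circle, so it preserves signs of determinants. Since $\det(a,b)=\langle Ja,b\rangle$, it follows that

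$$\operatorname{sgn}\langle\nabla\rho(e),\nabla\|w\|\rangle=\operatorname{sgn}\langle e,w\rangle. \tag{16}$$

This is a form of Busemann's reversal of normality by the antinorm [12]. By (1) and (16), the error-based law $\phi(x,e)=|e|\nabla\rho(e)$ satisfies (5), strictly for $x\notin S$. It is therefore universal. □

*Proof of Corollary 3.1(i), (ii):* In a universal protocol, $\phi(x,e)$ has the direction $\gamma_x(e/|e|)$. By the preceding proofs, this is the direction of $Q^{-1}e$ if $m\ge3$. If $m=2$, it is the direction of $J\omega(J^{-1}e)$, which is that of $\nabla\rho(e)$.

Conversely, take $\|w\|^2=\langle M^{-1}w,w\rangle$ in (i) and $\|w\|=\rho(Jw)$ in (ii). By (1) and (16), inequality (5) holds, strictly for $x\notin S$. □

## V. NONLINEAR COUPLING

Assumptions 1 and 2 hold in this section. Put

$$G(x)=A(x)^{-1},\qquad\omega_z(x)=G(x)^T(x-z),\qquad\alpha_z=\langle G(x)\,dx,\,x-z\rangle.$$

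Suppose that $\langle\omega_z(x),b\rangle>0$. For small $a>0$, the inverse function theorem gives $e=-aG(x)b+o(a)$ with $\phi(x,e)=-ab$. Moreover,

$$\langle e,z-x\rangle-|e|^2=a\langle\omega_z(x),b\rangle+o(a)>0, \tag{17}$$

so $z\in H(x,e)$. Taking $b=c(x,y)$ shows that $\omega_z$ is a test field for $z$.

**Lemma 5.1:** Suppose that no $\omega_z$ has a closed ascending curve. For every bounded set $B$ there is $r_0>0$ such that the following hold for all $z\in B$.

(i) Every plane through $z$ contains arbitrarily small simple closed curves around $z$ along which $\alpha_z$ vanishes.

(ii) On $\{0<|x-z|<r_0\}$, we have $\alpha_z=f\,dF$ with $f,F$ smooth and $f>0$.

*Proof:* Choose $K$ such that $|G(x)|\le K\langle G(x)u,u\rangle$ for all $u\in\mathbb S$ and all $x$ within distance $1$ of $B$. Here $|G|$ is the operator norm. Put $r_0=\exp(-16K)$.

Let $u:[0,1]\to\mathbb S$ be a smooth path of length at most $8$, and let $|\varepsilon|\le8K$. Define $\xi=z+ru$ by

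$$\frac{r'}{r}=-\frac{\langle G(\xi)u',u\rangle}{\langle G(\xi)u,u\rangle}+\varepsilon,\qquad0<r(0)<r_0. \tag{18}$$

While $r\le1$, the right side is bounded in absolute value by $K|u'|+8K$. So the solution exists on $[0,1]$ with $0<r<1$. Direct computation gives

$$\alpha_z(\xi')=\varepsilon r^2\langle G(\xi)u,u\rangle.$$

For $\varepsilon=0$, call $\xi$ a *lift* of $u$. Lifting commutes with reparametrization and reversal, so piecewise smooth paths may also be used.

Suppose that $u$ is closed. Then $r(1)\ge r(0)$ for $\varepsilon=8K$, and $r(1)\le r(0)$ for $\varepsilon=-8K$. By continuity, some $\varepsilon$ makes $\xi$ closed. This $\varepsilon$ is zero, since otherwise $\xi$ or its reverse would be ascending. Thus lifts of loops of length at most $8$ are closed. Lifting great circles proves (i).

For (ii), fix $u_0\in\mathbb S$. Given $x$, join $(x-z)/|x-z|$ to $u_0$ by a path of length at most $4$. Let $F(x)$ be the final radius of its lift starting at $x$. Two such paths form a loop of length at most $8$, so $F$ is well defined.

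Locally the paths can be chosen to depend smoothly on $x$, so $F$ is smooth. Its radial derivative is positive, being the derivative of a scalar flow with respect to its initial value. Since $\mathbb S$ has intrinsic diameter $\pi<4$, the function $F$ is constant along lifts of short paths. Every vector in $\ker\alpha_z$ is tangent to such a lift. Hence $dF$ and $\alpha_z$ have the same kernel, and both are positive on $x-z$. This proves (ii). □

**Lemma 5.2:** Under the hypothesis of Lemma 5.1, $\nabla^2h=\chi G$ for some smooth functions $h$ and $\chi>0$.

*Proof:* Let $x^k$ be the coordinates of $x$. The forms $\theta_k=\sum_lG_{kl}\,dx^l$ are a basis of covectors at every point, and

$$\alpha_z=\sum_k(x^k-z^k)\theta_k,\qquad d\alpha_z=\sum_kdx^k\wedge\theta_k+\sum_k(x^k-z^k)\,d\theta_k. \tag{19}$$

Apply Stokes' theorem to the curves of Lemma 5.1(i), divide by the enclosed area and shrink the curves. This shows that $d\alpha_z$ vanishes at $z$ on every plane. Since $z$ is arbitrary, $\sum_kdx^k\wedge\theta_k=0$ everywhere. That is, $G$ is symmetric.

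Now fix $x$. By Lemma 5.1(ii), $\alpha_z\wedge d\alpha_z=0$ at $x$ for all $z\neq x$ near $x$. By (19) this expression is quadratic in $x-z$, so

$$\theta_k\wedge d\theta_l+\theta_l\wedge d\theta_k=0\qquad\text{for all } k,l.$$

The case $k=l$ gives $d\theta_k=\sum_{j\ne k}b_{kj}\,\theta_j\wedge\theta_k$ with smooth coefficients. The case $k\ne l$ gives $b_{kj}=b_{lj}$ for $j\notin\{k,l\}$. Hence $b_{kj}=b_j$ does not depend on $k\neq j$, a statement that is automatic when $m=2$. With $\eta=\sum_jb_j\theta_j$, we obtain

$$d\theta_k=\eta\wedge\theta_k,\qquad d\alpha_z=\eta\wedge\alpha_z. \tag{20}$$

Lemma 5.1(ii) also gives $d\alpha_z=d\log f\wedge\alpha_z$ on the punctured ball. So $\eta-d\log f$ is a pointwise multiple of $\alpha_z$ there. The integral of $\eta$ over each sufficiently small curve of Lemma 5.1(i) is therefore zero. Since $\eta$ is smooth on all of $R^m$, the same Stokes argument gives $d\eta=0$.

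Write $\eta=-d\log\chi$. By (20), each $\chi\theta_k$ is closed, so $\chi G$ is the Jacobian of a smooth map. This Jacobian is symmetric, so the map is a gradient $\nabla h$. □

*Proof of Theorem 3.2:* Sufficiency and convergence follow from Proposition 3.1. If $\nabla h$ is onto, then $W_z$ is a finite convex function on $R^m$ with a unique minimizer. Its sublevel sets are compact, so all solutions are bounded.

Conversely, let the protocol be universal. Then (L) holds, and Lemmas 3.1 and 5.2 provide $h$ with $\nabla^2h=\chi G$ positive definite. The field $\nabla V_z=\nabla^2h(x)(x-z)=\chi\omega_z$ is a test field for each $z$.

Fix $x\ne y$ and put $p=\nabla h(x)$ and $q=\nabla h(y)$. The image of $\nabla h$ is convex, so

$$\xi(t)=(\nabla h)^{-1}(q+t(p-q)),\qquad 0\le t\le1,$$

is a curve from $y$ to $x$. Take any $w$ with $\langle w,q-p\rangle>0$ and put $z=sw$. For all large $s$,

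$$\frac d{dt}V_z(\xi(t))=\langle\xi(t),p-q\rangle+s\langle w,q-p\rangle>0\quad\text{on }[0,1].$$

So $\xi$ is ascending, and Lemma 3.1 rules out $x\to_zy$.

This has two consequences. First, $c(x,y)\ne0$, since otherwise $S=R^m$ would give $x\to_zy$. Second,

$$\langle\nabla^2h(x)c(x,y),\,x-sw\rangle\le0.$$

Letting $s\to\infty$ shows that $\langle\nabla^2h(x)c(x,y),w\rangle\ge0$ whenever $\langle q-p,w\rangle>0$. The nonzero vector $\nabla^2h(x)c(x,y)$ is thus a positive multiple of $q-p$, which is (6).

The multiplier $\mu$ is continuous off the diagonal. By Assumption 2(i) it extends continuously with $\mu(x,x)=\beta(x)$. Hence $c$ has a Lyapunov structure, and Lemma 3.2 gives (7). □

*Proof of Corollary 3.1(iii):* By (7), the affine function $z\mapsto\langle\nabla^2h(x)\phi(x,e),z-x\rangle$ is nonnegative on $H(x,e)$. So $\nabla^2h(x)\phi(x,e)=\lambda e$ with $\lambda\ge0$, and Assumption 1 excludes $\lambda=0$. Conversely, this formula and (1) give (7), strictly for $x\notin S$. □

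*Remark 5.1:* Apart from (L), the necessity proofs use only constant solutions on rings and complete graphs. Thus, in the setting of either theorem, a protocol that satisfies (L) but is not universal has a nonconsensus equilibrium on a fixed strongly connected graph with constant weights.

*Remark 5.2:* We do not claim that all these equilibria are stable. However, if Assumption 2 holds and $A^{-1}$ is not a positive scalar function times a Hessian, failure occurs on an open set of initial states for suitable sets and admissible weights.

Indeed, Lemma 5.2 then gives a closed ascending curve, and hence a closed polygon with $\langle\omega_z(x_k),c(x_k,x_{k+1})\rangle>0$. Replace each vertex by agents at the vertices of a small regular simplex. Let each agent give weight $1$ to one agent of the next simplex and a small positive weight to all others. After rescaling each agent's weights, (17) provides half-spaces containing $z$ that make this configuration $x^*$ an equilibrium.

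For each $i$, the vectors $c(x_i^*,x_j^*)$ span $R^m$, by Assumption 2(i). So near $x^*$ the equations $\dot x_i=x_i^*-x_i$ can be solved for continuous positive weights $a_{ij}(x)$. Extending these weights by a cutoff makes $x^*$ locally exponentially stable.

## VI. CONCLUSIONS

We characterized, under Assumption 1, the local laws that reach optimal consensus with linear coupling on all UJSC networks. For error-based laws in dimension at least three, the projection term of [1] is the only choice, up to a positive gain and a constant symmetric positive definite matrix. In the plane there is one family of laws for each regular norm, up to scale. Under the smoothness and nondegeneracy conditions of Assumption 2, the universal error-based protocols with general coupling are exactly the mirror descent flows (8). Protocols with memory, and couplings that are not diffusive to first order, are not covered by these results.
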